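# A least favorable copula for goodness-of-fit tests based on Kendall's process

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tests based on Kendall's process compare the data with a hypothesized Kendall distribution $K$, but their critical values are simulated from just one of the many copulas that share $K$. It is shown here that among all these copulas, an explicit one, $C^K$, makes the vector of pseudo-observations largest in the supermodular order. This holds for every sample size and every dimension, without regularity conditions. When the null copula is fully specified, the exact asymptotic size of tests of $K$ based on smooth monotone scores follows. For instance, the 5% test of independence based on Kendall's tau can reject about 27% of the time when $K$ is exactly that of bivariate independence. Under the usual conditions for the convergence of Kendall's process, the Kolmogorov–Smirnov test of a fully specified null rejects with limiting probability at most $\alpha^{\rho+o(1)}$ as $\alpha\to0$, for an explicit $\rho$ attained by $C^K$. In smooth regular bivariate families fitted by inversion of tau, the parametric bootstrap version of this test can also exceed small nominal levels although $K$ is correctly specified. Finally, resampling from $C^K$ yields a test of any composite hypothesis on $K$ that is valid in finite samples.

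*MSC:* 62H15; 62F40; 60E15

*Keywords:* Copula; Kendall's process; Least favorable distribution; Parametric bootstrap; Supermodular order

## 1. Introduction

Let $X_1,\dots,X_n$ be independent copies of a random vector $X$ in dimension $d\ge2$, with continuous margins and copula $C$. Only ranks will be used, so the margins are taken to be uniform. The *Kendall distribution* of $C$ is the distribution function $K$ of $W=C(X)$. It satisfies $K(w)\ge w$ on $[0,1]$. Its usual estimate is

$$K_n(w)=\frac1n\sum_{i=1}^n\mathbf 1(\hat W_i\le w),\qquad \hat W_i=\frac{D_i+1}{n},\qquad D_i=\#\{j:X_j<X_i\},$$

where vectors are compared componentwise. Kendall's process is $\mathbb K_n=n^{1/2}(K_n-K)$.

### 1.1. *Two null hypotheses*

Let $K_\theta$ be the Kendall distribution of a parametric copula $C_\theta$. Genest et al. [5] and Genest and Rémillard [6] test

$$C\in\{C_\theta:\theta\in\mathcal O\}\tag{1}$$

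through functionals of $n^{1/2}(K_n-K_{\theta_n})$, where $\theta_n$ estimates $\theta$. As noted in [6], these statistics really address the subsidiary hypothesis

$$K\in\{K_\theta:\theta\in\mathcal O\}.\tag{2}$$

Critical values are simulated from $C_{\theta_n}$, and it is proved in [6] that this parametric bootstrap is valid under (1).

Hypothesis (2) is much larger than (1). For example, all bivariate extreme-value copulas with a given Kendall's tau have the same $K$ [8]. One may thus ask how often the test rejects when only (2) holds, and from which copula one ought to resample in order to test (2).

### 1.2. *Earlier work*

Genest and Rivest [7] and Barbe et al. [2] found the limiting covariance of $\mathbb K_n$, which depends on $C$ and not only on $K$. The classes of copulas with a common $K$ were studied by Nelsen et al. [14]. Within the Archimedean class, $K$ identifies the copula; see [7] for $d=2$ and Dietrich [4] for $d\ge4$.

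The closest precedent for what follows seems to be the bound $2(1-\tau^2)/n$ of Daniels and Kendall [3] on the variance of the sample tau. It concerns one moment of one statistic, given the mean of $K$. No extremal result for the law of $K_n$, given $K$, appears to be available.

Two tools are borrowed from combinatorics. The exchange used in Appendix B adapts to partial orders a graph operation due to Kelmans [9]. The coding of a bivariate copula by the joint law of its first coordinate and $W$ is the insertion description of Kenyon et al. [10].

### 1.3. *Objective and outline*

Section 2 constructs a copula $C^K$ that is least favorable in the sense of the supermodular order. Section 3 measures the failure of the parametric bootstrap under (2), and Section 4 gives a valid test. The case of independence is worked out in Section 5. The longer proofs are collected in the appendices.

## 2. The least favorable copula

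Let $K$ be a distribution function on $[0,1]$ with $K(w)\ge w$. Set $K(t)=0$ for $t<0$, and let $K^{-1}$ be the quantile function.

***Definition 1.*** *For $u,v\in[0,1]$, let*

$$C^K(u,v)=\sup_{t\le v}\big[t-\{K(t)-u\}_+\big].\tag{3}$$

The next result is proved in Appendix A.

**Proposition 1.** *The function $C^K$ is a copula. It is the only bivariate copula $C$ under which $C(U,V)=K^{-1}(U)$ almost surely; in particular, its Kendall distribution is $K$. If $(U,V)$ and $(U',V')$ are independent with law $C^K$ and $W=K^{-1}(U)$, then almost surely $W\le V$ and*

$$(U',V')<(U,V)\iff V'\le W.\tag{4}$$

When $d>2$, $C^K$ is regarded as the $d$-variate copula of $(U,V,\dots,V)$. This changes neither $K$ nor the counts $D_i$.

***Remark 1.*** *Suppose that $K$ has a continuous, strictly decreasing density $k$, and put $\lambda(w)=K(w)-w$. Differentiating (3) in $u$ gives a simulation recipe. Draw $W$ from $K$ and set $U=K(W)$. With probability $\min\{1,1/k(W)\}$, set $V=W$. Otherwise, let $V$ be the second solution of $\lambda(v)=\lambda(W)$.*

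A function $f$ on $\{0,\dots,n-1\}^n$ is *supermodular* if $f(x)+f(y)\le f(x\wedge y)+f(x\vee y)$ for all $x,y$. The main result, whose proof is in Appendix B, is the following.

**Theorem 1.** *Let $C$ be any copula, in any dimension, with Kendall distribution $K$. For every $n$ and every supermodular $f$,*

$$\mathrm E_C\,f(D_1,\dots,D_n)\le\mathrm E_{C^K}f(D_1,\dots,D_n).$$

**Corollary 1.** *Among copulas with Kendall distribution $K$, and for every $n$, $C^K$ maximizes the expectation of*

(a) *$\varphi\{\sum_iJ(\hat W_i)\}$, for every monotone $J$ and convex $\varphi$;*

(b) *$\varphi\{\int(K_n-K)_+^p\,\mathrm d\nu\}$ and $\varphi\{\int(K_n-K)_-^p\,\mathrm d\nu\}$, for every $p\ge1$, finite measure $\nu$ and nondecreasing convex $\varphi$.*

**Proof.** A convex function of a sum of univariate functions, all monotone in the same direction, is supermodular. The integrals in (b) are therefore supermodular in $(D_1,\dots,D_n)$, and they are monotone. A nondecreasing convex function of a monotone supermodular function is supermodular. See [13] for these facts. □

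Part (a) covers $K_n(w)$, Kendall's tau and the area under the Kendall curve [1]. By part (b), $C^K$ also maximizes the mean of the Cramér–von Mises statistic $\int\mathbb K_n^2\,\mathrm dK$.

The copula in Remark 1 is singular. The following result, proved in Appendix A, shows that in the bivariate case the bounds are not improved by requiring a density.

**Proposition 2.** *If $K$ is absolutely continuous and $K(w)>w$ on $(0,1)$, then $C^K$ is a uniform limit of absolutely continuous bivariate copulas with Kendall distribution $K$.*

## 3. Size of the parametric bootstrap test

Throughout, $\alpha\in(0,1)$ and the number of bootstrap replicates is taken to be infinite. In Sections 3.1 and 3.2, the model consists of a single copula $C_0$ with Kendall distribution $K$. The critical value $q_n$ is then the $(1-\alpha)$-quantile of the statistic under $C_0$.

### 3.1. *Tests based on monotone scores*

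For a nondecreasing, twice continuously differentiable $J:[0,1]\to\mathbb R$, set

$$T_n=n^{1/2}\int J\,\mathrm d(K_n-K),\qquad \sigma_J^2(C)=\operatorname{var}\Big[J(W)+\int\mathbf 1(X<y)J'\{C(y)\}\,\mathrm dC(y)\Big].$$

In view of (4),

$$\sigma_J^2(C^K)=\operatorname{var}\Big\{J(W)+\int_{[V,1]}J'\,\mathrm dK\Big\}.\tag{5}$$

Let $\Phi$ be the standard normal distribution function and $z=\Phi^{-1}(1-\alpha/2)$. The next result is proved in Appendix C.

**Theorem 2.** *If $\sigma_J(C_0)>0$, then*

$$\lim_{n\to\infty}\ \sup_C\ \mathrm P_C(|T_n|>q_n)=2\,\Phi\Big\{-z\,\frac{\sigma_J(C_0)}{\sigma_J(C^K)}\Big\},$$

*where the supremum is over all $d$-variate copulas with Kendall distribution $K$. The limit exceeds $\alpha$ whenever $C_0$ has a positive density.*

### 3.2. *The Kolmogorov–Smirnov test*

The following conditions are those of Appendix F in [6], stated for a single copula.

***Condition I.*** *$K$ has a density $k$ that is continuous on $(0,1]$, and $k(w)=o\{w^{-1/2}\log^{-1/2-\varepsilon}(1/w)\}$ as $w\to0$, for some $\varepsilon>0$.*

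***Condition II.*** *For some version $\nu_w$ of the law of $X$ given $W=w$, the measure $\mu_w=k(w)\nu_w$ is weakly continuous in $w\in(0,1]$, and $\mu_1$ is carried by $(1,\dots,1)$.*

Under these conditions, $\mathbb K_n$ converges weakly to a continuous centered Gaussian process $\mathbb K$; see [2] and Section 4.3 of [6]. If $\mathbb B$ denotes the $C$-Brownian bridge indexed by functions, then

$$\mathbb K(w)=\mathbb B(\xi_w),\qquad \xi_w(x)=\mathbf 1\{C(x)\le w\}-\mu_w\{y:y\ge x\}.\tag{6}$$

Let $\sigma_0^2$ be the maximal variance of $\mathbb K$ under $C_0$. Let $\bar\sigma^2$ be the supremum over $(0,1)$ of

$$\bar\sigma^2(w)=K(w)\{1-K(w)\}-2wk(w)\{1-K(w)\}+w(1-w)k^2(w).$$

A copula is called *smooth* if it is infinitely differentiable, with a positive density, on the open cube. The following result is proved in Appendix D.

**Theorem 3.** *Suppose that $C_0$ meets Conditions* I *and* II *and that $\sigma_0>0$. Put $S_n=\sup|\mathbb K_n|$ and $\rho=\sigma_0^2/\bar\sigma^2$. Then, as $\alpha\to0$,*

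$$\sup_C\lim_{n\to\infty}\mathrm P_C(S_n>q_n)\le\alpha^{\rho+o(1)}\quad\text{and}\quad\liminf_{n\to\infty}\mathrm P_{C^K}(S_n>q_n)\ge\alpha^{\rho+o(1)},$$

*where the supremum is over the $d$-variate copulas with Kendall distribution $K$ that meet Condition* II. *If $C_0$ is smooth, then $\rho<1$.*

When $k$ is strictly decreasing, Remark 1 shows that $C^K$ itself meets Condition II.

### 3.3. *Estimated parameters*

Estimating $\theta$ does not remove the problem. Consider a bivariate family with a real parameter. Let $\theta_n=g(\tau_n)$, where $\tau_n$ is the sample tau, and where the map from $\theta$ to tau and its inverse $g$ are continuously differentiable.

Call the family *regular* if it meets the hypotheses of Proposition 7 in [6]. The consequences of regularity needed here are as follows:

(a) Conditions I and II hold, and $\theta\mapsto K_\theta$ has a derivative $\dot K$ in the uniform norm.

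(b) The family is locally asymptotically normal.

(c) The process $n^{1/2}(K_n-K_{\theta_n})$ and the normalized score converge jointly to uncorrelated Gaussian limits.

Let $q_n(\theta)$ be the $(1-\alpha)$-quantile of $S_n=n^{1/2}\sup|K_n-K_{\theta_n}|$ under $C_\theta$. The proof of the next result is in Appendix E.

**Theorem 4.** *Suppose that the family is regular and that $C_{\theta_0}$ is smooth. Every uniform neighborhood of $C_{\theta_0}$ contains a smooth copula $C$ with Kendall distribution $K_{\theta_0}$ such that, for some $\rho<1$,*

$$\lim_{n\to\infty}\mathrm P_C\{S_n>q_n(\theta_n)\}=\alpha^{\rho+o(1)}\qquad\text{as }\alpha\to0.$$

## 4. A valid test of the subsidiary hypothesis

Corollary 1 compares tail means rather than tail probabilities, so tail means are the natural critical values. The procedure below uses the formula of Rockafellar and Uryasev [15] for them. For each $\theta\in\mathcal O$:

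(a) Compute $S_n^\pm(\theta)=n^{1/2}\int_0^1\{K_n(w)-K_\theta(w)\}_\pm\,\mathrm dw$.

(b) For samples of size $n$ from $C^{K_\theta}$, find the mean of the upper $\alpha/2$ tail of each statistic, namely

$$e_n^\pm(\theta)=\min_{c\in\mathbb R}\Big[c+\frac2\alpha\,\mathrm E_{C^{K_\theta}}\{S_n^\pm(\theta)-c\}_+\Big].$$

(c) Discard $\theta$ if $S_n^+(\theta)>e_n^+(\theta)$ or $S_n^-(\theta)>e_n^-(\theta)$.

Hypothesis (2) is rejected if every $\theta$ is discarded.

**Proposition 3.** *For every family $\{K_\theta\}$, every $n$ and every $d$, this test has level $\alpha$ under* (2). *If $\Delta=\inf_\theta\int_0^1|K-K_\theta|$ satisfies $n^{1/2}\Delta>6/\alpha$, its power is at least $1-3/\{2(n^{1/2}\Delta-6/\alpha)\}$.*

**Proof.** Suppose that $K=K_\theta$. Let $S$ be either statistic, $e$ its critical value and $c$ a minimizer in step (b). By Corollary 1(b), $\mathrm E_C(S-c)_+\le\alpha(e-c)/2$. Markov's inequality gives $\mathrm P_C(S>e)\le\alpha/2$, and this probability is zero if $e=c$.

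Next, let $G_n$ be the empirical distribution function of the $W_i=C(X_i)$. Given $X_i$, the count $D_i$ is binomial with parameters $n-1$ and $W_i$, so

$$\mathrm E(\hat W_i-W_i)^2\le1/n.\tag{7}$$

Hence, under every copula,

$$\mathrm E\int_0^1|\mathbb K_n|\le n^{1/2}\mathrm E|\hat W_1-W_1|+n^{1/2}\int_0^1\mathrm E|G_n-K|\le3/2.$$

Taking $c=0$ shows that $e_n^\pm(\theta)\le3/\alpha$. Acceptance thus implies $\int_0^1|\mathbb K_n|\ge n^{1/2}\Delta-6/\alpha$, and Markov's inequality applies again. □

Because $C^{K_\theta}$ satisfies the null hypothesis, no critical value of level $\alpha/2$ for $S_n^\pm(\theta)$ can lie below the corresponding quantile under $C^{K_\theta}$. The loss in step (b) is therefore at most the gap between that quantile and the mean of the tail beyond it.

## 5. An illustration

Let $C_0$ be the bivariate independence copula, so that $K(w)=w-w\log w$. Take $J(w)=w$, which corresponds to Kendall's tau. Then $\sigma_J^2(C_0)=1/36$, whereas (5) and Remark 1 give

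$$\sigma_J^2(C^K)=\frac{11}{108}-2\int_{1/e}^1\{1-K(t)\}(1+\log t)(t-t')\,\mathrm dt\approx0.088.$$

Here $t'<1/e$ solves $t'\log t'=t\log t$. The sizes given by Theorem 2 are shown in Table 1.

Table 1. Asymptotic size of the two-sided test of independence based on tau, viewed as a test of $K(w)=w-w\log w$.

| Nominal level | 10% | 5% | 1% |
|---|---|---|---|
| Size | 36% | 27% | 15% |

For the Kolmogorov–Smirnov test, write $L=-\log w$. The variance of $\mathbb K(w)$ under independence is $w(L-1+w)$, while $\bar\sigma^2(w)=w(1-L+L^2)-w^2$. Their maxima are about $0.162$ and $0.391$, so $\rho\approx0.41$.

Now let $C_0$ be the independence copula in dimension $d$, again with $J(w)=w$. Then $\sigma_J^2(C_0)\le4\cdot3^{-d}$, and (5) gives

$$\sigma_J^2(C^K)\ge\mathrm E\min(W_1,W_2)-4^{1-d}\ge(4/9)^de^{-\sqrt d/2}-4^{1-d}.$$

For the last step, write the minimum as $(W_1W_2)^{1/2}\exp\{-|\log(W_1/W_2)|/2\}$. Under the law tilted by $(W_1W_2)^{1/2}$, the logarithm is centered with variance $8d/9$, and Jensen's inequality applies. Thus at any fixed nominal level, the asymptotic size tends to one as $d\to\infty$.

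## 6. Conclusion

Every Kendall distribution has a least favorable copula in the supermodular sense, the same for all sample sizes and dimensions. Resampling from it gives a valid test of (2), which resampling from the fitted model does not in general.

Theorem 1 does not say that $C^K$ maximizes the rejection probability of every test. In particular, the exact size of the Kolmogorov–Smirnov test at a fixed level remains unknown, and so does the worst exponent when parameters are estimated.

## Appendix A. Proofs of Propositions 1 and 2

A *table* is a sequence of integers $d_1,\dots,d_N$ with $0\le d_i<i$. Build a list by inserting $1,\dots,N$ in turn, with $i$ placed in position $d_i+1$. If $\pi(i)$ is the final position of $i$, then $d_i=\#\{j<i:\pi(j)<\pi(i)\}$.

When the table is nondecreasing, the first $d_i$ entries never move from step $i$ onward. Hence

$$\{j<i:\pi(j)<\pi(i)\}=\{j:\pi(j)\le d_i\}.\tag{A.1}$$

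The resulting permutations are the stack-sortable ones of Knuth [11].

Let $\Pi_N$ be the empirical distribution function of the points $(i/N,\pi(i)/N)$.

**Lemma 1.** *Let $\gamma$ be the law of a pair $(U,W)$ with $U$ uniform and $0\le W\le U$. There exist tables for which the empirical law of $(i/N,d_i/N)$ tends to $\gamma$. They can be taken nondecreasing if $W$ is a nondecreasing function of $U$. For any tables with this limit, every limit point $C$ of $\Pi_N$ is a copula under which $(U,C(U,V))$ has law $\gamma$.*

**Proof.** Sort a sample from $\gamma$ by its first coordinate, and set $d_i=\min(i-1,\lfloor NW_i\rfloor)$. Almost surely, these tables have the required properties.

The margins of $\Pi_N$ tend to the uniform law. Limit points are therefore copulas, and convergence to them is uniform. The identity $\Pi_N(i/N,\pi(i)/N)=(d_i+1)/N$ then gives the last claim. □

**Lemma 2.** *A bivariate copula under which $C(U,V)=K^{-1}(U)$ almost surely is given by* (3).

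**Proof.** Fix $v$, and write $q=K^{-1}$ and $h(u)=C(u,v)$. The function $h$ is Lipschitz, and $h'(u)=\mathrm P(V\le v\mid U=u)$ almost everywhere. Since $C(u,\cdot)$ is nondecreasing, one has $h(1)=v$ and, almost everywhere,

$$0\le h'\le1,\qquad h'=1\text{ on }\{h>q\},\qquad h'=0\text{ on }\{h<q\}.\tag{A.2}$$

At most one Lipschitz function has these properties. Indeed, wherever $h_1>h_2$, either $h_1>q$ or $h_2<q$, so that $h_1'\ge h_2'$. Thus $|h_1-h_2|$ is nondecreasing, and it vanishes at $1$.

It remains to check (A.2) when $h(u)$ is the right side of (3). This function is nondecreasing and 1-Lipschitz, with $h(1)=v$ and $\min\{v,q(u)\}\le h(u)\le v$. If $h(u)<q(u)$, then $h(u)=v$ is maximal, so the derivative vanishes where it exists. If $h(u)>q(u)$, only values $t>q(u)$ matter in (3), both at $u$ and slightly to its left. For those values $K(t)\ge u$, so the left derivative equals $1$. □

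**Proof of Proposition 1.** Apply Lemma 1 to $(U,K^{-1}(U))$, with nondecreasing tables. By Lemma 2, $\Pi_N\to C^K$, and the first assertions follow.

By (A.1), $\Pi_N(i/N,d_i/N)=d_i/N$ and $d_i<\pi(i)$. In the limit, $C^K(U,W)=W\le V$. The rectangle $[0,U]\times[0,W]$ is thus contained in both $[0,U]\times[0,V]$ and $[0,1]\times[0,W]$, and all three have mass $W$. This proves (4). □

**Proof of Proposition 2.** Partition $(0,1)$ into countably many intervals $(u_j,u_{j+1}]$ of length at most $\varepsilon$, with $u_{j+1}\le K(u_j)$. Given a uniform variable $U$, draw $U'$ uniformly from the interval containing $U$, and set $W=K^{-1}(U')$. Then $W\le U$, $W$ has law $K$, and $(U,W)$ has a density.

Lemma 1 provides a copula $C_\varepsilon$ under which $(U,C_\varepsilon(U,V))$ has this law. The map $(u,v)\mapsto(u,C_\varepsilon(u,v))$ is Lipschitz, so it sends null sets to null sets. Hence $C_\varepsilon$ is absolutely continuous. As $\varepsilon\to0$, every limit point of $C_\varepsilon$ meets the hypothesis of Lemma 2. □

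## Appendix B. Proof of Theorem 1

Consider a strict partial order on $\{1,\dots,N\}$, with $N\ge n$. Let $L(y)$ be the set of elements below $y$, and let $d_y=|L(y)|$. Label the elements so that $d_1\le\dots\le d_N$. If $x\in L(y)$, then $d_x<d_y$. Hence $L(y)\subset\{1,\dots,y-1\}$, and $(d_y)$ is a nondecreasing table.

For an injection $s:\{1,\dots,n\}\to\{1,\dots,N\}$, define the vector $D^s$ by

$$D^s_r=|L(s_r)\cap\{s_1,\dots,s_n\}|.$$

Let $F$ be the average of $f(D^s)$ over all injections.

**Lemma 3.** *Let $a$ and $b$ be distinct and incomparable. Suppose that $L(a)\subset L(b)$, and that $L(b)\subset L(y)$ whenever $a\in L(y)$. Replace $a$ by $b$ in every set $L(y)$ that contains $a$ but not $b$. The result is a partial order with the same table, and $F$ does not decrease.*

**Proof.** The new sets $L'(y)$ have the same sizes as before, and $L(a)$ and $L(b)$ are unchanged. For transitivity, one must check that $x\in L'(y)$ implies $L'(x)\subset L'(y)$.

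Suppose first that $L(y)$ is modified. For $x=b$, the inclusion holds by hypothesis, since $a\notin L(b)$. For $x\ne b$, one has $L(x)\subset L(y)$, so $b\notin L(x)$, and any occurrence of $a$ in $L(x)$ is also replaced. Suppose next that $L(y)$ is not modified. If $L(x)$ is modified, then $a\in L(y)$, and hence $b\in L(y)$. The inclusion holds in every case.

If the range of $s$ contains both or neither of $a$ and $b$, then $D^s$ is unchanged. The other injections come in pairs $(s,s')$ that differ at a single index $r$, where $s_r=a$ and $s'_r=b$.

For $i\ne r$, the numbers $D^s_i$ and $D^{s'}_i$ consist of a common term plus $\mathbf 1\{a\in L(s_i)\}$ and $\mathbf 1\{b\in L(s_i)\}$, respectively. The replacement gives the smaller number to $s$ and the larger to $s'$. Coordinate $r$ is unchanged, and $D^s_r\le D^{s'}_r$ because $L(a)\subset L(b)$.

The pair $(D^s,D^{s'})$ therefore becomes $(D^s\wedge D^{s'},D^s\vee D^{s'})$. Supermodularity completes the proof. □

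**Lemma 4.** *Among partial orders with a given nondecreasing table, $F$ is maximized by the componentwise order on the points $(i,\pi(i))$.*

**Proof.** Let $\ell_j$ be the list obtained after $j$ insertions. It will be shown by induction that the moves of Lemma 3 can make $L(y)\cap\{1,\dots,j\}$ an initial segment of $\ell_j$ for every $y$. This is trivial for $j=1$.

Suppose that it holds for $j$, and put $b=j+1$. For $y\le b$, the set $L(y)$ is the initial segment of $\ell_j$ of length $d_y\le d_b$. Let $a$ run through the entries of $\ell_j$ beyond position $d_b$, from the last one backward, and apply Lemma 3 to each pair $(a,b)$.

These moves are allowed. The sets $L(y)$ with $y\le b$ contain no such $a$ and are never modified, so $a$ and $b$ are incomparable and $L(a)\subset L(b)$. Moreover, a set containing $a$ contains the first $d_b$ entries of $\ell_j$, which form $L(b)$ and are never removed.

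Fix $y>b$, and let $m$ be the size of $L(y)\cap\{1,\dots,j\}$ before these moves. There are three cases.

(i) If $b\in L(y)$, nothing changes, and $m\ge d_b$ by transitivity.

(ii) If $b\notin L(y)$ and $m\le d_b$, nothing changes.

(iii) If $b\notin L(y)$ and $m>d_b$, the $m$th entry of $\ell_j$ is replaced by $b$, and no other change occurs.

In each case, $L(y)\cap\{1,\dots,b\}$ ends up as an initial segment of $\ell_b$. The same is true for $y\le b$.

When $j=N$, each $L(y)$ consists of the first $d_y$ entries of the final list. By (A.1), this is the stated order. □

To prove Theorem 1, apply Lemma 4 to a sample of size $N$ from $C$, ordered componentwise. The expectation of $F$ is then $\mathrm E_Cf(D_1,\dots,D_n)$.

By the Glivenko–Cantelli theorem, the empirical law of the $d_i/N$ tends to $K$ almost surely. As the table is sorted, the empirical law of $(i/N,d_i/N)$ tends to that of $(U,K^{-1}(U))$. Lemmas 1 and 2 give $\Pi_N\to C^K$ almost surely.

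Now $f(D_1,\dots,D_n)$ is a bounded function of $n$ points, continuous wherever their coordinates have no ties. Also, sampling $n$ of $N$ points with and without replacement are asymptotically equivalent. The maximal value of $F$ therefore tends to $\mathrm E_{C^K}f(D_1,\dots,D_n)$ almost surely. The theorem follows by bounded convergence.

## Appendix C. Proof of Theorem 2

Expand $J(\hat W_i)$ to first order around $W_i$. By (7), the remainders contribute $O(n^{-1/2})$ to $T_n$ in mean. Apart from a term of the same order, the linear part comes from a U-statistic with bounded kernel $J'(W_i)\{\mathbf 1(X_j<X_i)-W_i\}$. Hoeffding's decomposition gives

$$T_n=n^{-1/2}\sum_{i=1}^n\{\chi(X_i)-\mathrm E\chi(X)\}+R_n,\qquad\mathrm E|R_n|\le c\,n^{-1/2},$$

where $\chi(X)$ is the variable whose variance defines $\sigma_J^2(C)$. Both $c$ and $\sup|\chi|$ are bounded in terms of $J$ alone. Hence the Lévy distance between the law of $T_n$ and $\mathcal N(0,\sigma_J^2(C))$ tends to zero uniformly in $C$. In particular, $q_n\to z\sigma_J(C_0)>0$.

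It remains to show that $\sigma_J(C)\le\sigma_J(C^K)$, with strict inequality when $C$ has a positive density. The mean of $\chi(X)$ depends only on $K$, and

$$\mathrm E\chi^2(X)=\mathrm EJ^2(W)+2\mathrm E\{J(W_1)J'(W_2)\mathbf 1(X_1<X_2)\}+\mathrm E\{J'(W_1)J'(W_2)C(X_1\wedge X_2)\}.$$

Let $C(x)=w$ and $0\le s\le t\le w$. There is a point $y\le x$ with $C(y)=t$, so $\mathrm P(W\le t,X<x)\ge t$. Consequently,

$$\mathrm P(W\le s,X<x)\ge\sup_{s\le t\le w}\{t-K(t)+K(s)\}=C^K\{K(s),w\}.$$

By (4), equality holds under $C^K$ for almost every $x$. Since $\mathrm P(X<x)=w$ and $J$ is nondecreasing, the second term of $\mathrm E\chi^2(X)$ is largest under $C^K$.

In the third term, $C(X_1\wedge X_2)\le\min(W_1,W_2)$, with equality under $C^K$ by (4). If $C$ has a positive density, the inequality is strict whenever $X_1$ and $X_2$ are incomparable. Such pairs occur with positive probability in the nonempty open set $\{J'\circ C>0\}$.

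## Appendix D. Proof of Theorem 3

Let $Z$ be a continuous centered Gaussian process on $[0,1]$, with maximal variance $\sigma^2>0$. It is known [12] that the distribution function of $\|Z\|=\sup|Z|$ is continuous and strictly increasing on $[0,\infty)$, and that

$$\mathrm P(\|Z\|>\mathrm E\|Z\|+t)\le e^{-t^2/(2\sigma^2)},\qquad\log\mathrm P(\|Z\|>q)\sim-\frac{q^2}{2\sigma^2}\quad(q\to\infty).\tag{D.1}$$

The inequality holds for any bounded separable centered Gaussian process. It follows that $q_n\to q_\alpha$, where $q_\alpha^2\sim2\sigma_0^2\log(1/\alpha)$ as $\alpha\to0$.

*Upper bound.* By continuity, $\mu_w$ is carried by $\{C=w\}$ for every $w\in(0,1]$. Thus (6) gives

$$\operatorname{var}\mathbb K(w)=\bar\sigma^2(w)-\iint\{w-C(y\wedge y')\}\,\mu_w(\mathrm dy)\,\mu_w(\mathrm dy')\le\bar\sigma^2(w).\tag{D.2}$$

For $j\ge0$, let $M_j$ be the supremum of $|\mathbb B(\mathbf 1_{[0,y]})|$ over $C(y)\le2^{-j}$. Lower orthants form a Vapnik–Chervonenkis class, so Dudley's entropy bound [16] yields

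$$\mathrm EM_j\le c_d\,2^{-j/2}(j+1)^{1/2}$$

for every $C$. By (D.1), the variable $Y_j=2^{j/2}(j+1)^{-1/2}M_j$ exceeds $c_d+t$ with probability at most $e^{-(j+1)t^2/2}$. Hence $\mathrm E\sup_jY_j$ is bounded in terms of $d$.

By Condition I, the contribution of $\mu_w$ to $\mathbb K(w)$ is at most a constant multiple of $\sup_jY_j$ in absolute value. The other contribution is a time-changed Brownian bridge. Therefore $\mathrm E\|\mathbb K\|\le M$, where $M$ depends only on $K$ and $d$. For small $\alpha$, and uniformly in $C$,

$$\mathrm P(\|\mathbb K\|>q_\alpha)\le\exp\{-(q_\alpha-M)^2/(2\bar\sigma^2)\}=\alpha^{\rho+o(1)}.$$

*Lower bound.* Fix $w\in(0,1)$ and put $r=\lfloor nw\rfloor$. Under $C^K$, relation (4) gives

$$G_n(V_{(r-1)})\le K_n(w)\le G_n(V_{(r+1)}),$$

where the $V_{(i)}$ are the order statistics of the second coordinate. The Bahadur representation of a uniform sample quantile and the asymptotic equicontinuity of $n^{1/2}(G_n-K)$ then imply

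$$\mathbb K_n(w)=n^{-1/2}\sum_{i=1}^n\big[\mathbf 1(W_i\le w)-K(w)-k(w)\{\mathbf 1(V_i\le w)-w\}\big]+o_P(1).$$

Because $W\le V$, the limiting variance is $\bar\sigma^2(w)$. As $w$ is arbitrary, the lower limit of the rejection probability is at least $2\Phi(-q_\alpha/\bar\sigma)=\alpha^{\rho+o(1)}$.

Finally, suppose that $C_0$ is smooth. The variance of $\mathbb K$ is maximal at some $w\in(0,1)$, where $\mu_w$ has a positive density on the level surface. Inequality (D.2) is strict there, so $\rho<1$.

## Appendix E. Proof of Theorem 4

Write $C_0=C_{\theta_0}$ and $K=K_{\theta_0}$, and let $\tau$ be the corresponding value of tau. Consider any bivariate copula $C$ with Kendall distribution $K$ that meets Condition II.

One has $n^{1/2}(\tau_n-\tau)=-4\int_0^1\mathbb K_n+o(1)$. Hence $\theta_n-\theta_0=O_P(n^{-1/2})$, and $n^{1/2}(K_n-K_{\theta_n})$ converges to the continuous process $w\mapsto\mathbb B(\chi^C_w)$, where

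$$\chi^C_w(u,v)=\xi_w(u,v)-4g'(\tau)\dot K(w)\{2C(u,v)-u-v\}.$$

Let $s^2(C)$ be its maximal variance. For $C=C_0$, the function $\chi^C_w$ jumps across the level curve, so $s^2(C_0)>0$. The maximum is attained at some $w_0\in(0,1)$.

By regularity and Le Cam's third lemma, $S_n$ has the same limit law under $\theta_0+h_nn^{-1/2}$ for every bounded sequence $h_n$. Thus, under $C$, $q_n(\theta_n)$ tends in probability to the $(1-\alpha)$-quantile of that law. By (D.1), the limiting rejection probability is $\alpha^{\rho+o(1)}$ with $\rho=s^2(C_0)/s^2(C)$. It suffices to construct $C$ with $s^2(C)>s^2(C_0)$.

Under $C_0$, the pair $(U,W)$ has a smooth positive density $\gamma$ on $\{0<w<u<1\}$. Its conditional distribution function $Q$ satisfies $\partial_uC_0=Q(C_0\mid u)$.

Choose a nonzero $a\in C_c^\infty((w_0,1))$ with $\int a=0$ and $|a|<\gamma(\cdot,w_0)$. Choose $b\in C_c^\infty(\mathbb R)$ with $\int b=0$ and $|b|\le b(0)=1$. For small $\eta>0$,

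$$\tilde\gamma(u,w)=\gamma(u,w)\pm a(u)\,b\{(w-w_0)/\eta\}$$

is a positive density with the same margins as $\gamma$. Its conditional distribution function $\tilde Q$ differs from $Q$ by $O(\eta)$, and only on a compact subset of the triangle.

Let $\psi_u$ be the flow defined by $\psi_1(v)=v$ and

$$\partial_u\psi_u=\frac{(\tilde Q-Q)\{C_0(u,\psi_u)\mid u\}}{(\partial_vC_0)(u,\psi_u)}.$$

This vector field is smooth, compactly supported in the open square, and of size $O(\eta)$. Each $\psi_u$ is therefore an increasing diffeomorphism of $[0,1]$ within $O(\eta)$ of the identity.

Set $C(u,v)=C_0\{u,\psi_u(v)\}$. This function has the boundary values of a copula, and $\partial_uC=\tilde Q(C\mid u)$. It is thus a smooth copula under which $(U,W)$ has density $\tilde\gamma$. In particular, its Kendall distribution is $K$.

Let $y_w(u)$ be the point of abscissa $u$ on the curve $\{C_0=w\}$. The measure $\mu_w$ for $C$ is obtained from that for $C_0$ in two steps. First add $\pm b\{(w-w_0)/\eta\}a(u)\,\mathrm du$ along $y_w$. Then apply the homeomorphism $(u,v)\mapsto(u,\psi_u^{-1}(v))$. Hence $C$ meets Condition II.

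As $\eta\to0$, this homeomorphism tends to the identity and $\tilde\gamma\to\gamma$ in total variation. By bounded convergence,

$$\operatorname{var}_C(\chi^C_{w_0})\to\operatorname{var}_{C_0}(\chi^{C_0}_{w_0}\mp\zeta),\qquad\zeta(x)=\int a(u)\mathbf 1\{x\le y_{w_0}(u)\}\,\mathrm du.$$

The function $\zeta$ is continuous and not constant. The average of the two limits is therefore $s^2(C_0)+\operatorname{var}_{C_0}(\zeta)>s^2(C_0)$. For one choice of sign and all small $\eta$, it follows that $s^2(C)>s^2(C_0)$.

## References

[1] G. Afendras, M. Markatou and A. Vexler. An AUK-based index for measuring and testing the joint dependence of a random vector. arXiv:2011.12268, 2020.

[2] P. Barbe, C. Genest, K. Ghoudi and B. Rémillard. On Kendall's process. *J. Multivariate Anal.* **58** (1996) 197–229.

[3] H. E. Daniels and M. G. Kendall. The significance of rank correlations where parental correlation exists. *Biometrika* **34** (1947) 197–208.

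[4] N. P. Dietrich. Archimedean copulas are uniquely determined by their Kendall distribution function in dimension $d\ge4$. arXiv:2611.41064, 2026.

[5] C. Genest, J.-F. Quessy and B. Rémillard. Goodness-of-fit procedures for copula models based on the probability integral transformation. *Scand. J. Statist.* **33** (2006) 337–366.

[6] C. Genest and B. Rémillard. Validity of the parametric bootstrap for goodness-of-fit testing in semiparametric models. *Ann. Inst. H. Poincaré Probab. Statist.* **44** (2008) 1096–1127.

[7] C. Genest and L.-P. Rivest. Statistical inference procedures for bivariate Archimedean copulas. *J. Amer. Statist. Assoc.* **88** (1993) 1034–1043.

[8] K. Ghoudi, A. Khoudraji and L.-P. Rivest. Propriétés statistiques des copules de valeurs extrêmes bidimensionnelles. *Canad. J. Statist.* **26** (1998) 187–197.

[9] A. K. Kelmans. On graphs with randomly deleted edges. *Acta Math. Acad. Sci. Hungar.* **37** (1981) 77–88.

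[10] R. Kenyon, D. Král', C. Radin and P. Winkler. Permutations with fixed pattern densities. *Random Structures Algorithms* **56** (2020) 220–250.

[11] D. E. Knuth. *The Art of Computer Programming*, Vol. 1. Addison-Wesley, Reading, MA, 1968.

[12] M. A. Lifshits. *Gaussian Random Functions*. Kluwer, Dordrecht, 1995.

[13] A. Müller and D. Stoyan. *Comparison Methods for Stochastic Models and Risks*. Wiley, Chichester, 2002.

[14] R. B. Nelsen, J. J. Quesada-Molina, J. A. Rodríguez-Lallena and M. Úbeda-Flores. Kendall distribution functions. *Statist. Probab. Lett.* **65** (2003) 263–268.

[15] R. T. Rockafellar and S. Uryasev. Optimization of conditional value-at-risk. *J. Risk* **2** (2000) 21–41.

[16] A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, New York, 1996.
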